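# Nonparametric density estimation for mixed Lévy processes: exact reduction to the Poisson and Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent processes on $[0,T]$. Each is the sum of a random drift $C_jt$ and a martingale noise whose law is unknown and may depend on the individual and on $C_j$. The aim is to estimate the density of the $C_j$. Suppose that the paths are recorded continuously, and that the predictable bracket of the noise is continuous and at most $vC_jT$ (resp. $vT$), with $v$ known. We prove that every bounded estimator for the mixed Poisson model (resp. for Gaussian deconvolution) has a counterpart with the same mean and no larger quadratic risk under all such noises. For bounded targets, the minimax risk with unknown noise therefore equals the Poisson (resp. Gaussian) minimax risk, for every $n$ and $T$. For observations at integer times with conditional variance at most $v$, the Gaussian equality holds asymptotically on Sobolev balls when $T/\log n\to\infty$. We also find the minimax rate, jointly in $n$ and $T\ge1$, for Sobolev regularity $s\geq 1/2$ and Lévy noises with a bounded moment of order $p\in(1,2]$. For $p<2$, unknown individual noise multiplies the observation time needed for the direct rate by a power of $n$.

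**Keywords.** Mixed Lévy process. Mixed Poisson process. Deconvolution. Unknown noise. Minimax risk. Stochastic exponential.

**AMS Classification.** 62G07 - 62C20 - 62M09.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent processes, observed on $[0,T]$, of the form

$$X_j(t)=C_jt+M_j(t).\tag{1}$$

The random effects $C_j$ are i.i.d. with unknown density $f$, and $M_j$ is a martingale given $C_j$. The basic example is the mixed Poisson process $N_j(C_jt)$, where $N_j$ is a Poisson process with intensity one. Comte and Genon-Catalot (2013, 2015) estimate $f$ in that model by a Laguerre inversion for fixed $T$, and from the ratios $X_j(T)/T$ for large $T$. Their 2013 preprint ends by proposing two wider models for study, mixed compound Poisson processes and mixed Lévy processes $L_j(C_jt)$.

In these models the law of the noise is a second unknown. It may also change with the individual: two policyholders need not have the same claim size distribution, and that distribution may be linked to $C_j$. The law of $X_j(T)$ then no longer determines $f$.

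To our knowledge, existing optimality results require much more structure.

- For a known mixture kernel, see Zhang (1995), Hengartner (1997) and Fathallah (2026) in the Poisson case, Fan (1991) in the Gaussian case, and Vinayak *et al.* (2019) and Lee and Kennedy (2026) in the binomial case.
- Deconvolution from repeated measurements allows unknown errors that are independent of the effect (Li and Vuong (1998), Delaigle *et al.* (2008)), or Gaussian errors with unknown variances (McIntyre and Stefanski (2011)).
- For general noise, Steckley *et al.* (2016), Okui and Yanagi (2020) and Jochmans and Weidner (2024) correct the leading bias terms of plug-in estimators as $T\to\infty$.

We show that, for quadratic risk, a bound on the variance of the noise can replace the Poisson or Gaussian assumption with no loss at all.

Section 2 treats continuously recorded paths and noises with a continuous bracket. If $\langle M_j\rangle_T\le vC_jT$, the reference model is the mixed Poisson model with observation time $T/v$. If $\langle M_j\rangle_T\le vT$, it is Gaussian deconvolution with error variance $v/T$. From each path and from $v$ we compute a *signed* measure. Integrating a bounded estimator of the reference model against the product of these measures preserves its mean and does not increase its quadratic risk (Theorem 2.1). The estimator may be nonlinear or adaptive. It follows that the two models have exactly the same attainable risk bounds for any bounded target (Corollary 2.1). In particular, the Poisson process is exactly least favourable in the mixed Lévy problem with given mean and variance. Among exponential families of Lévy processes, only the Poisson and Gaussian families admit such a transfer (Proposition 2.1).

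Section 3 deals with observations at integer times. The exact reference model is then binomial (Proposition 3.1). The Gaussian reduction remains valid, up to a factor $1+\varepsilon$ in the variance and an exponentially small remainder (Theorem 3.1).

Section 4 gives the minimax rate on Sobolev balls of regularity $s\ge 1/2$, for Lévy noises with a bounded moment of order $p\in(1,2]$ (Theorem 4.1). The rate $n^{-2s/(2s+1)}$ of direct observation is attainable if and only if

$$T\gtrsim n^{\frac{p+s(2-p)}{(p-1)(2s+1)}}.\tag{2}$$

For $p=2$, this reads $T\gtrsim n^{2/(2s+1)}$. By comparison, the kernel estimator of Comte and Genon-Catalot (2013) is analysed under $T\ge n^{(2s+5)/(4s+2)}$, and Fathallah (2026) finds the threshold $n^{2/5}$ for Poisson noise and compactly supported $C^2$ densities.

Our main tool is the exponential of Doléans-Dade (1970). Its second moment identity reflects the classical isometry between iterated integrals of martingales with the same deterministic bracket (Meyer (1976), Segall and Kailath (1976)). What we add is that the resulting comparison is realised by a single statistic, which involves neither the drift nor the law of the noise.

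Section 5 contains concluding remarks, Section 6 the proofs, and Section 7 the standard results that they use.

## 2. Estimation from continuous records

### 2.1. Preliminaries

We drop the index $j$ when discussing one individual. In this section we assume:

**(H)** Each individual has a filtration $(\mathcal F_t)$ satisfying the usual conditions, and these filtrations are independent. The variable $C$ is $\mathcal F_0$-measurable. The process $M$ is a càdlàg locally square integrable martingale, null at $0$, with continuous predictable bracket $\langle M\rangle$.

The field $\mathcal F_0$ may contain any other hidden feature of the individual. For a known $v>0$, we consider one of two conditions:

$$\textbf{(P)}\quad C\ge0\ \text{ and }\ \langle M\rangle_T\le vCT,\qquad\qquad \textbf{(G)}\quad \langle M\rangle_T\le vT.$$

Condition (P) covers $X(t)=L(Ct)$ whenever, given $\mathcal F_0$, $L$ is a Lévy process with mean $1$ and variance at most $v$ at time $1$. Condition (G) covers noises $\int_0^t\sigma_u\,dL(u)$, where $L$ is a centred Lévy process with unit variance and $\sigma$ is an unknown predictable process with $\sigma^2\le v$.

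The *reference sample* $\mathbf Z=(Z_1,\dots,Z_n)$ is

$$Z_j=vN_j(C_jT/v)\ \text{ in case (P)},\qquad Z_j=C_jT+\sqrt v\,W_j(T)\ \text{ in case (G)}.\tag{3}$$

Here the $N_j$ and $W_j$ are independent standard Poisson processes and Brownian motions, independent of $\mathbf C=(C_1,\dots,C_n)$.

Let $q=[X]_T-\sum_{t\le T}(\Delta X(t))^2$. This is a function of the path that does not depend on its law (Karandikar (1995)). The Doléans-Dade exponential of $zX$ at time $T$ is thus the statistic

$$\mathcal E_X(z)=e^{zX(T)-z^2q/2}\prod_{t\le T}\bigl(1+z\Delta X(t)\bigr)e^{-z\Delta X(t)},\qquad z\in\mathbb C.$$

The processes $X$ and $M$ have the same jumps and the same $q$, so

$$\mathcal E_X(z)=e^{zCT}\mathcal E_M(z).\tag{4}$$

We write $K^*(u)=\int e^{iuy}K(dy)$ for Fourier transforms.

**Lemma 2.1.** *Assume (H), and (P) or (G). Almost surely, there is a real signed measure $K$ with total mass $1$ and finite absolute moments of all orders such that*

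$$K^*(u)=\mathcal E_X\Bigl(\frac{e^{iuv}-1}{v}\Bigr)\ \text{ in case (P)},\qquad K^*(u)=\mathcal E_X(iu)\,e^{-vTu^2/2}\ \text{ in case (G)}.$$

*In case (P), $K$ is carried by $v\mathbb N$.*

For example, suppose that the path is a sum of claims $x_1,\dots,x_m$. In case (P),

$$\sum_{\ell\ge0}K(\{v\ell\})\,w^\ell=\prod_{i=1}^m\Bigl(1-\frac{x_i}{v}+\frac{x_i}{v}\,w\Bigr).$$

If all claims lie in $[0,v]$, this amounts to keeping claim $i$ with probability $x_i/v$ and counting the claims kept. We use the same formula when these numbers are not probabilities.

### 2.2. The exact reduction

Let $(\mathbb H,\|\cdot\|)$ be a real separable Hilbert space, for instance $\mathbb R$, $\mathbb R^n$ or $\mathbb L^2(\mathbb R)$. For a Borel map $g:\mathbb R^n\to\mathbb H$ with at most polynomial growth, set

$$\tilde g=\int g(y_1,\dots,y_n)\,K_1(dy_1)\cdots K_n(dy_n).\tag{5}$$

This estimator depends only on $g$, $v$ and the observed paths.

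**Theorem 2.1.** *Assume (H), and (P) or (G). For all $n\ge1$, $T>0$ and every $\mathbb H$-valued measurable function $\theta$ of $\mathbf C$, almost surely*

$$\mathbb E(\tilde g\mid\mathbf C)=\mathbb E(g(\mathbf Z)\mid \mathbf C),\qquad \mathbb E\bigl(\|\tilde g-\theta\|^2\mid\mathbf C\bigr)\le\mathbb E\bigl(\|g(\mathbf Z)-\theta\|^2\mid\mathbf C\bigr).$$

**Corollary 2.1.** *Fix one of the cases (P), (G). Let $\mathcal P$ be any set of laws for $C$, carried by $\mathbb R^+$ in case (P), and let $\theta:\mathcal P\to\mathbb H$ be bounded. For every $\rho:\mathcal P\to\mathbb R^+$, the following are equivalent.*

1. *Some estimator based on $\mathbf Z$ has quadratic risk at most $\rho(P)$ for all $P\in\mathcal P$.*
2. *Some estimator based on the paths has quadratic risk at most $\rho(P)$ for all $P\in\mathcal P$ and all noises satisfying (H) and the chosen condition.*

*In particular,*

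$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P}\ \sup_{\rm noise}\ \mathbb E\|\hat\theta(X_1,\dots,X_n)-\theta(P)\|^2=\inf_g\ \sup_{P\in\mathcal P}\ \mathbb E\|g(\mathbf Z)-\theta(P)\|^2 .\tag{6}$$

*The same is true for any subclass of noises that contains the reference noise.*

Taking $\theta(P)=f$ gives (6) for the integrated risk on any class of densities bounded in $\mathbb L^2$. Since $\rho$ is arbitrary, the two models also have the same oracle inequalities and the same costs of adaptation.

For example, the Laguerre and kernel estimators of Comte and Genon-Catalot (2013), including the adaptive ones, are bounded functions of the counts. After the transformation (5), their risk bounds hold for all mixed Lévy processes satisfying (P), with $T/v$ in place of $T$. For their first Laguerre estimator with a fixed dimension, one simply replaces the empirical frequency of the count $\ell$ by $n^{-1}\sum_jK_j(\{v\ell\})$.

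With $\theta=\mathbf C$, Theorem 2.1 also applies to prediction of the individual effects, for instance by thresholding or by an empirical Bayes rule of polynomial growth.

### 2.3. Limits of the reduction

Signed measures cannot be avoided. Under (G), compare $X\equiv0$ with $X(t)=aN(vt/a^2)$, for which $C=v/a$. Their laws are within total variation distance $vT/a^2$. The two reference laws are at a distance of order $1/a$ as $a\to\infty$. Hence no Markov kernel can turn the path into the reference variable.

One may also ask whether other variance functions lead to other reference models. Consider a nondeterministic Lévy process with finite exponential moments near $0$. Let $(P_c)_{c\in I}$ be its exponential tilts, indexed by their mean $c$ at time $1$ in an open interval $I$. Let $V(c)$ be the corresponding variance.

**Proposition 2.1.** *Suppose that for each quadratic polynomial $g$ there is a statistic $\tilde g$ of one path with the following property. Under every Lévy law with mean $c\in I$ and variance at most $V(c)$, it has the same mean as $g(X(T))$ under $P_c$, and no larger variance. Then, up to a drift and a scale factor, the process is a Brownian motion or a Poisson process.*

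A related ordering of exponential families, for low-degree tests, appears in Kunisky (2021).

## 3. Estimation from discrete records

Now $T$ is an integer and we only observe the increments $Y_{j,t}=X_j(t)-X_j(t-1)$, $1\le t\le T$. Assumption (H) is replaced by:

**(H′)** The individuals have independent filtrations, $C$ is $\mathcal F_0$-measurable, $Y_t$ is $\mathcal F_t$-measurable, and $\mathbb E(Y_t\mid\mathcal F_{t-1})=C$.

**Proposition 3.1.** *Assume (H′), $C\in[0,1]$ and $\operatorname{Var}(Y_t\mid\mathcal F_{t-1})\le C(1-C)$. Define $K$ by*

$$\sum_{\ell=0}^TK(\{\ell\})w^\ell=\prod_{t=1}^T(1-Y_t+wY_t).$$

*Then the conclusions of Theorem 2.1 hold with $Z_j$ conditionally independent and binomial with parameters $(T,C_j)$.*

The increments need not be bounded here. Under a constant variance bound, with no restriction on $C$, we recover the Gaussian model almost exactly.

**Theorem 3.1.** *Assume (H′) and $\operatorname{Var}(Y_t\mid\mathcal F_{t-1})\le v$. Let $0<\varepsilon\le1$ and $B>0$. Given $\mathbf C$, let the $Z_j$ be independent with laws $\mathcal N(C_jT,(1+\varepsilon)vT)$. For every Borel $g:\mathbb R^n\to\mathbb H$ there is an estimator $\check g$, depending only on $g,v,\varepsilon,B$ and the increments, such that*

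$$\mathbb E\bigl(\|\check g-\theta\|^2\mid\mathbf C\bigr)\le\mathbb E\bigl(\|g(\mathbf Z)-\theta\|^2\mid\mathbf C\bigr)+12B^2\,n\,e^{-\varepsilon^2T/1600}$$

*for every measurable function $\theta$ of $\mathbf C$ with $\|\theta\|\le B$.*

Only two moments are assumed, so the central limit theorem gives no uniform Gaussian approximation of $X_j(T)$ on this class.

For $s,S>0$, let $\mathcal W^s(S)$ be the set of densities on $\mathbb R$ such that

$$|f|_s^2:=\frac1{2\pi}\int|u|^{2s}|f^*(u)|^2du\le S^2.$$

These densities satisfy $\|f\|^2\le 1/\pi+S^2$, where $\|\cdot\|$ is the $\mathbb L^2$-norm. Let $R_n^G(S,\sigma^2)$ be the minimax $\mathbb L^2$-risk over $\mathcal W^s(S)$ in deconvolution with known $\mathcal N(0,\sigma^2)$ errors.

**Corollary 3.1.** *Fix $s,S,v>0$, and let $n\to\infty$ with $T/\log n\to\infty$. The minimax $\mathbb L^2$-risk over $\mathcal W^s(S)$ and all noises allowed in Theorem 3.1 is $(1+o(1))\,R_n^G(S,v/T)$.*

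## 4. Rates of convergence for finite or infinite variance

Let $1<p\le2$, $\gamma=1-1/p$, $n\geq 3$ and $T\ge1$. The individuals are i.i.d., and we consider two models.

**(L$_p$)** The whole path is observed. Given $\mathcal F_0$, $X$ is a Lévy process with mean $C$ at time $1$. Its Gaussian variance $\sigma^2$ and Lévy measure $\nu$ satisfy $\sigma^2+\int\min(x^2,|x|^p)\,\nu(dx)\le v$.

**(D$_p$)** Only $Y_1,\dots,Y_T$ are observed. Given $\mathcal F_0$, they are i.i.d. with mean $C$, and $\mathbb E(|Y_1-C|^p\mid\mathcal F_0)\le v$.

In both models, the conditional law of the noise is random and may depend on $C$ in any way. From now on, $A$ denotes positive constants that depend only on $(s,S,p,v)$ and may change from line to line.

### 4.1. A kernel estimator

Choose $\psi$ such that $\psi^*$ is even, $C^\infty$, with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and null outside $[-1,1]$. For $h>0$, put

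$$\xi_j(x)=\frac1{2\pi}\int e^{-iux}\,\psi^*(hu)\,\mathcal E_{X_j}(iu/T)\,du .$$

Form three disjoint groups of $\lfloor n/3\rfloor$ individuals, and let $\hat f_h(x)$ be the median of the three group averages of $\xi_j(x)$.

For a counting process, $\mathcal E_X(iu/T)=(1+iu/T)^{X(T)}$. This is the statistic used for Fourier inversion of Poisson mixtures (see Fathallah (2026)). Medians of means are a standard remedy for heavy tails (see Devroye *et al.* (2016)).

Set $\Gamma(y)=T\max\{(y/T)^p,(y/T)^2\}$.

**Proposition 4.1.** *Under (L$_p$), for all $f\in\mathcal W^s(S)$ and $h>0$,*

$$\mathbb E\|\hat f_h-f\|^2\le A\Bigl(h^{2s}+\frac1{nh}+\frac{e^{A\Gamma(1/h)}}{h^2(nhT)^{2\gamma}}\Bigr).$$

### 4.2. Minimax rates

Let $\Lambda=\log(e+nT^{-s-\gamma})$ and $h_{n,T}=\max(h_1,h_2,h_3)$, where

$$h_1=n^{-\frac1{2s+1}},\qquad h_2=(nT)^{-\frac{\gamma}{s+1+\gamma}},\qquad h_3=\max\bigl\{T^{-\gamma}\Lambda^{-1/p},\,(T\Lambda)^{-1/2}\bigr\}.$$

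**Theorem 4.1.** *Let $s\ge1/2$, $S,v>0$ and $1<p\le2$. For all $n\ge3$ and $T\ge1$, with $T$ an integer under (D$_p$),*

$$\inf_{\hat f}\ \sup_{f\in\mathcal W^s(S)}\ \sup_{\rm noise}\ \mathbb E\|\hat f-f\|^2\ \asymp\ \begin{cases}h_{n,T}^{2s}&\text{under (L}_p),\\[2pt] h_{n,T}^{2s}+T^{-2s}&\text{under (D}_p).\end{cases}$$

*The constants depend only on $(s,S,p,v)$. Under (L$_p$), the rate is attained by $\hat f_h$ with $h=A_0h_{n,T}$, for a large enough constant $A_0$.*

Condition (2) is equivalent to $h_2\lesssim h_1$. It implies $T^{-\gamma}\lesssim h_1$, and both $h_3$ and $1/T$ are at most $T^{-\gamma}$. So (2) is necessary and sufficient for the direct rate in both models.

For $p=2$, one has $h_2\lesssim\max(h_1,h_3)$, and the rate under (L$_2$) is

$$n^{-2s/(2s+1)}+\bigl(T\log(e+nT^{-s-1/2})\bigr)^{-s}.$$

For $p<2$, the term $h_2$ creates an additional polynomial regime. To interpret it, suppose that $M$ is independent of $C$ and has a known law satisfying (L$_p$). Then $|\mathbb Ee^{iuM(T)/T}|\ge e^{-2v\Gamma(|u|)}$. Ordinary deconvolution therefore attains the direct rate once $T\gtrsim n^{p/((p-1)(2s+1))}$. The threshold (2) is larger by the factor $n^{s(2-p)/((p-1)(2s+1))}$, which disappears exactly at $p=2$.

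## 5. Concluding remarks

For quadratic risk and a known variance bound, the mixed Lévy problem has the same minimax theory as the mixed Poisson problem. Exact constants and adaptive procedures obtained for the latter apply to the former, and the law of the noise never has to be estimated.

Three questions are left open.

- The reduction uses $v$, and the bandwidth in Theorem 4.1 depends on $(s,S,p,v)$. We do not study adaptation to $v$ or $p$.
- Formula (5) is simple for linear estimators. In general it is an $n$-fold signed integral, for which we give no efficient algorithm.
- The exact comparison is proved for squared Hilbert losses only.

## 6. Proofs

### 6.1. Proof of Lemma 2.1

Since $\sum(\Delta X(t))^2<\infty$, the function $\mathcal E_X$ is entire. It is real on $\mathbb R$, and $\mathcal E_X(0)=1$.

In case (P), let $K(\{v\ell\})$ be the $\ell$-th Taylor coefficient at $0$ of $w\mapsto\mathcal E_X((w-1)/v)$. These coefficients decrease faster than any geometric sequence, which gives the result.

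In case (G), split $M=M^c+M^d$ into its continuous and purely discontinuous parts. Then $q=\langle M^c\rangle_T\le vT$.

On $\{q=vT\}$, we have $\langle M^d\rangle_T=0$. As the bracket is continuous, $M^d$ stopped at $\inf\{t:\langle M^d\rangle_t>0\}$ has a null bracket and so vanishes. Thus $X$ has no jumps on this event, and $K=\delta_{X(T)}$.

On $\{q<vT\}$, use $|(1+w)e^{-w}|\le e^{|w|^2/2}$ for $w\in\mathbb C$. Setting aside finitely many jumps shows that the product in $\mathcal E_X(z)$ is $O(e^{\eta|z|^2})$ for every $\eta>0$. Hence $\mathcal E_X(iu)e^{-vTu^2/2}$ has Gaussian decay in the strip $|\operatorname{Im}u|\le1$. By Cauchy's formula, it is a Schwartz function on $\mathbb R$. It is Hermitian, so it is the Fourier transform of a real Schwartz function, which we take as the density of $K$. $\square$

### 6.2. Proof of Theorem 2.1

By restricting to the events $\{\max_j|C_j|\le m\}$, we may assume that the $C_j$ are bounded. Put $R=vCT$ in case (P), $R=vT$ in case (G), and $D=R-\langle M\rangle_T\ge0$.

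*Step 1: a second moment identity.* Let $e_t(z)$ be the stochastic exponential of $zM$. By (17) and the continuity of $\langle M\rangle$, the process

$$e_t(z)\,\overline{e_t(z')}\,\exp\bigl(-z\bar z'\langle M\rangle_t\bigr)\tag{7}$$

is the stochastic exponential of $(z+\bar z')M+z\bar z'([M]-\langle M\rangle)$. It is therefore a local martingale.

For $z'=z$ it is nonnegative. Hence $\mathbb E(|e_\tau(z)|^2\mid\mathcal F_0)\le e^{|z|^2R}$ for all stopping times $\tau\le T$, and $e(z)$ is a square integrable martingale on $[0,T]$. By Doob's inequality, the supremum of the modulus of (7) is integrable for all $z,z'$, so (7) is a martingale. Consequently,

$$\mathbb E(\mathcal E_M(z)\mid C)=1,\qquad \mathbb E\bigl(\mathcal E_M(z)\overline{\mathcal E_M(z')}\,e^{z\bar z'D}\mid C\bigr)=e^{z\bar z'R}.\tag{8}$$

*Step 2: the reference law.* Let $Q_C$ be the law of $Z$ given $C$. Put $z(u)=(e^{iuv}-1)/v$ in case (P) and $z(u)=iu$ in case (G). Then $Q_C^*(u)$ equals $e^{z(u)CT}$ and $e^{iuCT-vTu^2/2}$ respectively. In both cases, (4) and a direct computation give

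$$K^*(u)=Q_C^*(u)\,\mathcal E_M(z(u)),\qquad Q_C^*(u-u')=Q_C^*(u)\,\overline{Q_C^*(u')}\,e^{z(u)\overline{z(u')}R}.$$

So (8) becomes

$$\mathbb E(K^*(u)\mid C)=Q_C^*(u),\qquad\mathbb E\bigl(K^*(u)\overline{K^*(u')}\,e^{z(u)\overline{z(u')}D}\mid C\bigr)=Q_C^*(u-u').\tag{9}$$

*Step 3: trigonometric polynomials.* Let $g(y)=\sum_ua_ue^{i\langle u,y\rangle}$ be a finite sum over $u\in\mathbb R^n$. Then $\tilde g=\sum_ua_u\prod_jK_j^*(u_j)$. By (9) and independence, $\tilde g$ has the required conditional mean. Moreover,

$$\begin{aligned}\mathbb E(|g(\mathbf Z)|^2\mid\mathbf C)&=\mathbb E\Bigl(\sum_{u,u'}a_u\bar a_{u'}\prod_jK_j^*(u_j)\overline{K_j^*(u_j')}\,e^{z(u_j)\overline{z(u'_j)}D_j}\Bigm|\mathbf C\Bigr)\\&=\mathbb E\Bigl(\sum_{k\in\mathbb N^n}\Bigl(\prod_j\frac{D_j^{k_j}}{k_j!}\Bigr)\Bigl|\sum_ua_u\prod_jz(u_j)^{k_j}K_j^*(u_j)\Bigr|^2\Bigm|\mathbf C\Bigr).\end{aligned}$$

All terms of the last series are nonnegative, and the term $k=0$ is $|\tilde g|^2$. Thus

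$$\mathbb E(|\tilde g|^2\mid\mathbf C)\le\mathbb E(|g(\mathbf Z)|^2\mid\mathbf C).\tag{10}$$

*Step 4: general estimators.* Suppose that real functions $g_m$ converge pointwise to $g$ and are dominated by a fixed polynomial. By Lemma 2.1, $\tilde g_m\to\tilde g$ almost surely. If the $g_m$ satisfy (10), so does $g$, by Fatou's lemma on the left and dominated convergence on the right.

The smallest class that contains the real trigonometric polynomials and is closed under bounded pointwise limits consists of all bounded Borel functions. So (10) holds for these and, by truncation, for functions of polynomial growth. Applying (10) to $g-g_m$ shows that equality of conditional means passes to the same limits.

For $\mathbb H$-valued $g$, apply these two facts to the coordinates in an orthonormal basis and sum. Expanding $\|\tilde g-\theta\|^2$ completes the proof. $\square$

### 6.3. Proof of Corollary 2.1

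Projection on a closed ball containing $\theta(\mathcal P)$ does not increase the loss, so we may take all estimators bounded. Theorem 2.1 then gives $1\Rightarrow2$.

Conversely, the processes $vN(Ct/v)$ and $Ct+\sqrt vW(t)$ satisfy (P) and (G) respectively. For each of them, the law of the path given $(C,X(T))$ does not depend on $C$. Taking the conditional expectation of the estimator given the terminal values yields $2\Rightarrow1$. Constant functions $\rho$ give (6). $\square$

### 6.4. Proof of Proposition 2.1

Fix $c_0\in I$. Let $\sigma_0^2$ and $\nu_0$ be the Gaussian variance and Lévy measure under $P_{c_0}$, and put $m(dx)=\sigma_0^2\delta_0(dx)+x^2\nu_0(dx)$. The cumulants of $X(1)$ are $\kappa_i=\int x^{i-2}m(dx)$ for $i\ge2$. At $c_0$,

$$V=\kappa_2,\qquad V'=\kappa_3/\kappa_2,\qquad V''=(\kappa_2\kappa_4-\kappa_3^2)/\kappa_2^3\ge0,$$

and $V''=0$ only if $m$ is a point mass.

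Take $g(y)=(y-c_0T)^2-V'(c_0)(y-c_0T)$, and let $G(c)$ be the mean of $g(X(T))$ under $P_c$. Computing moments from cumulants gives

$$G''(c_0)=2T^2+TV''(c_0),\qquad \operatorname{Var}_{c_0}g(X(T))=V(c_0)^2\,G''(c_0).$$

Now let $X$ be a Brownian motion with variance $\sigma^2<V(c_0)$ and drift $c$. For $c$ near $c_0$, the hypothesis applies, so $\tilde g$ has mean $G(c)$. The second derivative at $c_0$ of the likelihood ratio is centred and has variance $2T^2/\sigma^4$. By the Cauchy-Schwarz inequality,

$$G''(c_0)^2\le\frac{2T^2}{\sigma^4}\,V(c_0)^2\,G''(c_0).$$

Letting $\sigma^2\uparrow V(c_0)$ gives $V''(c_0)\le0$. Hence $m$ is a point mass. The process is Brownian if this mass is at $0$, and Poisson otherwise. $\square$

### 6.5. Proof of Proposition 3.1

We use the replacement argument for multilinear polynomials (see Mossel *et al.* (2010)). The estimator $\tilde g$ is affine in each $Y_{j,t}$. It equals $g(\sum_tY_{1,t},\dots,\sum_tY_{n,t})$ when all increments lie in $\{0,1\}$.

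Order the increments lexicographically. Given $\mathbf C$ and the preceding ones, $Y_{j,t}$ has mean $C_j$ and second moment at most $C_j$. Replace them, from last to first, by Bernoulli$(C_j)$ variables that are independent of everything else given $\mathbf C$.

At each step, the error has the form $a+bY_{j,t}$, where $a,b\in\mathbb H$ depend on $\mathbf C$, the earlier increments and the later Bernoulli variables. The replacement preserves the conditional mean of this error. It cannot decrease the conditional mean of $\|a\|^2+2\langle a,b\rangle Y_{j,t}+\|b\|^2Y_{j,t}^2$. $\square$

### 6.6. Proof of Theorem 3.1

We place the increments at the jump times of an auxiliary Poisson process, a device related to the Poisson estimator of Beskos *et al.* (2006). After a projection, we may assume $\|g\|\le B$. Put

$$\eta=\varepsilon/8,\qquad l=\lceil16/\eta\rceil,\qquad k=\lfloor\eta T/l\rfloor,\qquad m=kl,\qquad\lambda=1-2\eta.$$

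If $k=0$, then $\eta^2T<17$, the remainder in the theorem exceeds $B^2$, and $\check g=0$ suffices. Assume $k\ge1$.

Split the first $m$ increments into $k$ consecutive blocks of length $l$. Let $\bar C$ be a median of the block means. Given the past, each block mean is farther than $\sqrt{\eta v}$ from $C$ with probability at most $1/16$. Hence

$$\mathbb P\bigl(|\bar C-C|>\sqrt{\eta v}\mid\mathcal F_0\bigr)\le2^k16^{-k/2}=2^{-k}.$$

Let $\Pi$ be an independent Poisson process with intensity $\lambda$, and set

$$X^\circ(t)=\bar Ct+\frac1\lambda\sum_{i=1}^{\Pi(t)}(Y_{m+i}-\bar C),\qquad t\le T.\tag{11}$$

This path can be computed when $\Pi(T)\le T-m$. By (19), that condition fails with probability at most $e^{-\eta^2T/2}$.

For the analysis, define an ideal version of (11). Put $Y_t=C$ for $t>T$, and replace $\bar C$ by $C$ when $|\bar C-C|>\sqrt{\eta v}$. Use the filtration that reveals $\Pi$ up to time $t$ together with $\mathcal F_{m+\Pi(t)}$. The ideal process has compensator $Ct$. Its martingale part has an absolutely continuous bracket, with density at most

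$$\frac{v+\eta v}{\lambda}\le(1+\varepsilon)v.$$

So it satisfies (H) and (G), with $(1+\varepsilon)v$ in place of $v$.

If all $n$ paths (11) can be computed, let $\check g$ be the projection on the ball of radius $B$ of the corresponding estimator (5). Otherwise put $\check g=0$. Then $\check g$ equals the projected ideal estimator, except on an event of conditional probability at most

$$n\bigl(2^{-k}+e^{-\eta^2T/2}\bigr)\le3n\,e^{-\varepsilon^2T/1600},$$

since $k\ge\eta^2T/17-1$. On that event, the loss is at most $4B^2$. Theorem 2.1 bounds the risk of the ideal estimator. Finally, averaging over the auxiliary processes removes the randomisation without increasing the risk. $\square$

### 6.7. Proof of Corollary 3.1

Gaussian increments and sufficiency give the lower bound. For the upper bound, we first show that

$$R_n^G(S,\lambda^2\sigma^2)\le\lambda^{2s}R_n^G(S,\sigma^2),\qquad\lambda\ge1.\tag{12}$$

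A change of scale gives $R_n^G(S,\lambda^2\sigma^2)=\lambda^{-1}R_n^G(aS,\sigma^2)$ with $a=\lambda^{s+1/2}$.

Let $0<b<1/a$, and choose a Gaussian density $\bar f$ so wide that $|\bar f|_s\le(1-ab)S$. Replace each observation, with probability $1-b$, by a simulated one with mixing density $\bar f$. If $f\in\mathcal W^s(aS)$, the new mixing density $bf+(1-b)\bar f$ belongs to $\mathcal W^s(S)$. Estimating it and solving for $f$ shows that $R_n^G(aS,\sigma^2)\le b^{-2}R_n^G(S,\sigma^2)$. Letting $b\uparrow1/a$ proves (12).

For fixed $\varepsilon$, Theorem 3.1 and (12) bound the minimax risk by $(1+\varepsilon)^sR_n^G(S,v/T)+o(1/n)$. Moreover, $R_n^G(S,v/T)$ is at least the minimax risk for direct observation, which is at least $n^{-2s/(2s+1)}/A$. This last bound is classical and is also given by Steps 1 and 2 of Section 6.10, for every $s>0$. Let $\varepsilon\to0$. $\square$

### 6.8. Proof of Proposition 4.1

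Write $\|\cdot\|_{(p)}$ for the $L^p$-norm conditional on $\mathcal F_0$, and put $\Xi(z)=\mathcal E_M(z/T)-1$.

**Lemma 6.1.** *Under (L$_p$), for all $z\in\mathbb C$, we have $\mathbb E(\Xi(z)\mid\mathcal F_0)=0$ and $\|\Xi(z)\|_{(p)}\le A|z|T^{-\gamma}e^{A\Gamma(|z|)}$.*

*Proof.* We work conditionally on $\mathcal F_0$. Write $M=M'+M''$, where $M''$ is the compensated sum of the jumps of modulus larger than $1$. The two parts are independent. With obvious notation, $\Xi=\Xi'(1+\Xi'')+\Xi''$.

Since $\langle M'\rangle_T\le vT$, identity (8) shows that $\Xi'$ is centred and that

$$\|\Xi'\|_{(2)}^2\le e^{v|z|^2/T}-1.$$

Let $\Xi''_t$ be the value at time $t$ of the process defining $\Xi''$. The supremum of $|1+\Xi''_t|$ is at most $e^{v|z|}\prod_{t\le T}(1+|z\Delta M''(t)|/T)$, which has a finite moment of order $p$. So $\Xi''_t$ is a purely discontinuous martingale, bounded in $L^p$. Its jumps are $(z/T)(1+\Xi''_{t-})\Delta M''(t)$. By (18),

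$$\|\Xi''_t\|_{(p)}^p\le A|z/T|^p\int_0^t\bigl(1+\|\Xi''_u\|_{(p)}^p\bigr)du.$$

Gronwall's lemma gives $\|\Xi''\|_{(p)}^p\le\exp(A|z|^pT^{1-p})-1$. We conclude by independence, using $e^x-1\le xe^x$ and $T^{-1/2}\le T^{-\gamma}$. $\square$

Let $\psi_h=h^{-1}\psi(\cdot/h)$. By (4), $\xi(x)=\psi_h(x-C)+\zeta(x)$, where

$$\zeta(x)=\frac1{2\pi}\int e^{-iu(x-C)}\psi^*(hu)\,\Xi(iu)\,du$$

is centred. Put $\epsilon_h=h^{-1}T^{-\gamma}e^{A\Gamma(1/h)}$. Lemma 6.1 and Cauchy's formula on circles of radius $1/h$ give

$$\|\partial_u^m\Xi(iu)\|_{(p)}\le Ah^m\epsilon_h,\qquad|u|\le1/h,\quad m=0,1,2.$$

Bounding the integral directly, and also after two integrations by parts, we obtain

$$\|\zeta(x)\|_{(p)}\le A\epsilon_h\,h^{-1}(1+|x-C|/h)^{-2}.$$

Hence $\mathbb E|\zeta(x)|^p\le A\epsilon_h^ph^{1-p}(w_h*f)(x)$, where $w_h(x)=h^{-1}(1+|x|/h)^{-2p}$.

By (18), a group average minus $\psi_h*f(x)$ has unconditional $L^p$-norm at most

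$$d(x)=A\Bigl(\frac{\psi_h^2*f(x)}{n}\Bigr)^{1/2}+A\epsilon_h(nh)^{-\gamma}\bigl(w_h*f(x)\bigr)^{1/p}.$$

The median can deviate from $\psi_h*f(x)$ by more than $y\,d(x)$ only if two of the three averages do. This has probability at most $3y^{-2p}$. Since $2p>2$,

$$\mathbb E\bigl(\hat f_h(x)-\psi_h*f(x)\bigr)^2\le A\,d(x)^2.$$

We have $\int\psi_h^2*f\le A/h$. As $1\le2/p<2$, Young's inequality gives

$$\int(w_h*f)^{2/p}\le A\int f^{2/p}\le A(1+\|f\|^2).$$

It remains to integrate in $x$ and add the bias term $\|\psi_h*f-f\|^2\le S^2(2h)^{2s}$. $\square$

### 6.9. Proof of Theorem 4.1: upper bounds

Put $r=nT^{-s-\gamma}$. We will use

$$h_2=T^{-\gamma}r^{-\gamma/(s+1+\gamma)},\qquad\Gamma(1/h_3)=\Lambda,\qquad h_3\le T^{-\gamma},\qquad\Lambda h_3^2\le1.\tag{13}$$

*Model (L$_p$).* Let $h=A_0h_{n,T}$ with $A_0\ge1$. Then $1/(nh)\le h^{2s}$ and $\Gamma(1/h)\le A_0^{-p}\Lambda$. For $A_0$ large enough, the last term in Proposition 4.1 is at most

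$$A\,h^{2s}\,(h_2/h)^{2(s+1+\gamma)}(e+r)^{\gamma}.$$

If $r\le1$, this is at most $Ah^{2s}$ because $h\ge h_2$. If $r>1$, then $h\ge T^{-\gamma}\Lambda^{-1/p}$ gives

$$(h_2/h)^{2(s+1+\gamma)}\le r^{-2\gamma}\Lambda^{2(s+1+\gamma)/p},$$

and the same bound follows.

*Model (D$_p$).* For $T\le300$, the estimator $0$ has risk at most $AT^{-2s}$. For larger $T$, use (11) with $m=\lfloor T/8\rfloor$, $\lambda=3/4$, and $\bar C$ a median of $Y_1,\dots,Y_m$. As in Section 6.6, outside an event of probability at most $3e^{-T/128}$, we have $|\bar C-C|^p\le16v$ and $\Pi(T)\le T-m$.

In the ideal process, replace $\bar C$ by $C$ when the first inequality fails, and extend $(Y_t)$ as a conditionally i.i.d. sequence. Given $\mathcal F_0$ and $Y_1,\dots,Y_m$, this process is compound Poisson with drift and has mean $C$ at time $1$. Its Lévy measure satisfies

$$\int|x|^p\nu(dx)\le\lambda^{1-p}2^{p-1}\cdot17v\le46v.$$

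Keep only $n'=\min(n,\lfloor e^{T/256}\rfloor)$ individuals. Apply the estimator for (L$_p$), with $46v$ in place of $v$, and project it on an $\mathbb L^2$-ball containing $\mathcal W^s(S)$. Output $0$ if one of the paths cannot be computed. The risk is at most $Ah_{n',T}^{2s}+Ae^{-T/256}$. If $n'<n$, then $h_{n',T}\le A/T$. In all cases, the risk is at most $A(h_{n,T}^{2s}+T^{-2s})$. $\square$

### 6.10. Proof of Theorem 4.1: lower bounds

Rare large jumps can shift a mean without being seen, as in lower bounds for heavy-tailed mean estimation (Devroye *et al.* (2016)). We let this shift oscillate with the random effect, and then hide the oscillation with Poisson noise.

*Step 1: the alternatives.* Let $k\ge1$ be an integer and $0<h\le1$. Put

$$w=30\pi kh,\qquad J=\lceil1/w\rceil,\qquad\ell=Jw\in[1,1+w],\qquad\alpha=\varepsilon\ell^{1/2}h^s,\qquad\delta=\alpha h.$$

In each application we will have $\ell h^{2s}\le A$. The constant $\varepsilon>0$ is chosen last, so $\alpha$ is as small as we wish.

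Let $\varphi$ be the convolution of the uniform density on $[0,3/4]$, of $k$ uniform densities on $[0,1/(8k)]$, and of a fixed $C^\infty$ density supported in $[0,1/8]$. Then $\varphi$ is supported in $[0,1]$, is at most $4/3$, and equals $4/3$ on $[1/4,3/4]$. Each derivative of $\varphi$ is bounded uniformly in $k$. Differentiating the $k$ short uniform factors gives

$$\int|\varphi^{(i)}|\le(16k)^i,\qquad0\le i\le k.\tag{14}$$

Let $U$ have density $\varphi$. For $\omega\in\{-1,0,1\}$, let $q_\omega$ be the density of $wU+\omega\delta\sin(wU/h)$. It is supported in $[0,w]$. If $\chi_\beta$ denotes the inverse of $y\mapsto y+\beta\sin y$, then

$$q_\omega(hx)=w^{-1}\varphi\bigl(h\chi_{\alpha\omega}(x)/w\bigr)\,\chi_{\alpha\omega}'(x).$$

The function $\chi_\beta(x)-x$ is periodic in $x$, smooth in $(\beta,x)$ for $|\beta|\le1/2$, and null at $\beta=0$. Hence, for each fixed $i$,

$$\sup|(q_\omega-q_0)^{(i)}|\le A_i\,\alpha\,w^{-1}h^{-i}.$$

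On $[w/3,2w/3]$, we have $q_\omega(x)=\frac4{3w}\bigl(1-\alpha\omega\cos(x/h)+O(\alpha^2)\bigr)$. Therefore $\|q_1-q_{-1}\|^2\asymp\alpha^2/w$.

Fix a Gaussian density $\bar f$ with $|\bar f|_s\le S/2$. Put $f_0=\ell^{-1}\bar f(\cdot/\ell)$ and $\eta=\frac38\min_{[0,2]}\bar f$. For $\boldsymbol\omega\in\{-1,1\}^J$, define

$$f_{\boldsymbol\omega}=f_0+\frac\eta J\sum_{l=0}^{J-1}(q_{\omega_l}-q_0)(\cdot-lw-\delta).$$

The choice of $\eta$ ensures that $(\eta/J)\sum_lq_0(\cdot-lw-\delta)\le f_0/2$. Thus $f_{\boldsymbol\omega}$ is a density and $f_{\boldsymbol\omega}\ge f_0/2$.

The $i$-th derivative of $f_{\boldsymbol\omega}-f_0$ has $\mathbb L^2$-norm at most $A_i\alpha\ell^{-1/2}h^{-i}$. By interpolation, $|f_{\boldsymbol\omega}-f_0|_s\le A\varepsilon$. So $f_{\boldsymbol\omega}\in\mathcal W^s(S)$ for small $\varepsilon$.

Changing one sign modifies $f_{\boldsymbol\omega}$ on one of $J$ disjoint intervals, by a squared distance of order $\varepsilon^2h^{2s}/J$. By Assouad's lemma, the minimax risk is at least $\varepsilon^2h^{2s}/A$, provided that we can choose noises for which

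$$\text{changing one sign moves the law of the sample by at most }1/2\text{ in total variation.}\tag{15}$$

We represent $f_{\boldsymbol\omega}$ as a mixture. With probability $\eta/J$, an individual belongs to group $l$, and then

$$C=lw+wU+\delta\bigl(1+\omega_l\sin(wU/h)\bigr).\tag{16}$$

The remaining individuals have a law that does not depend on $\boldsymbol\omega$, and we give them no noise.

*Step 2: the term $h_1$.* Take $k=1$, $h=h_1$, and no noise at all. Then $\ell\le A$. For one individual, the $\chi^2$-divergence between neighbouring laws is at most $A\varepsilon^2h^{2s}/J\le A\varepsilon^2/n$. So (15) holds for small $\varepsilon$.

*Step 3: the term $h_2$.* Take $k=1$ and $h=h_2$, so that again $\ell\le A$. Let $b=(v/(4\delta))^{1/(p-1)}$. In group $l$, set

$$X(t)=(lw+wU)\,t+bN'(t),$$

where, given $U$, $N'$ is a Poisson process with intensity $\delta(1+\omega_l\sin(wU/h))/b$. The mean of $X(1)$ is (16). The jumps contribute at most $2\delta b^{p-1}=v/2$ to the constraint in (L$_p$).

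Put $\mu=T\delta/b\le AT\delta^{1/\gamma}$. Two neighbouring samples can be coupled so that they agree unless a member of group $l$ has a jump in one of them. Their distance is thus at most

$$2n\mu/J\le A\varepsilon^{1/\gamma}\,nT\,h^{(s+1+\gamma)/\gamma}=A\varepsilon^{1/\gamma},$$

which gives (15).

*Step 4: the term $h_3$.* Take $k=\lceil2\Lambda\rceil\le3\Lambda$ and $h=c_1h_3$, where $c_1$ satisfies $30\pi c_1\le1$ and $3(30\pi c_1)^p\le v/2$. Since $s\ge1/2$, (13) gives $\ell h^{2s}\le1+A\Lambda h_3^2\le A$.

Let $a=wT/k=30\pi hT$, and define $b$, $N'$ and $\mu$ as in Step 3. In group $l$, set

$$X(t)=lw\,t+aN''(t)+bN'(t),$$

where, given $U$, $N''$ is an independent Poisson process with intensity $kU/T$. The mean of $X(1)$ is still (16). We have $\min\{(Th_3)^2,(Th_3)^p\}=T/\Lambda$, so $(k/T)\min(a^2,a^p)\le v/2$. Thus (L$_p$) holds.

Revealing the group label and the paths of $N'$ and $N''$ can only increase distances. The label and the two terminal counts are then sufficient. Write $P_i(x)=e^{-x}x^i/i!$ and

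$$F_i(u)=\varphi(u)P_i(ku),\qquad d_m(u)=P_m\bigl(\mu+\mu\sin(wu/h)\bigr)-P_m\bigl(\mu-\mu\sin(wu/h)\bigr).$$

The distance between neighbouring samples is at most

$$\frac n{2J}\sum_{i,m\ge0}\Bigl|\int F_i\,d_m\Bigr|.$$

We have $\sum_m|d_m(u)|\le4\mu$. With $\tau=\pi h/w=1/(30k)$, we also have $d_m(u+\tau)=-d_m(u)$. Setting $\nabla F=F(\cdot+\tau)-F$, it follows that

$$\int F_i\,d_m=(-1/2)^k\int(\nabla^kF_i)\,d_m,\qquad\int|\nabla^kF_i|\le\tau^k\int|F_i^{(k)}|.$$

From $P_i'=P_{i-1}-P_i$ we get $\sum_i|P_i^{(j)}|\le2^j$. Leibniz's formula and (14) then give $\sum_i\int|F_i^{(k)}|\le(18k)^k$. The distance is therefore at most

$$\frac{2n\mu}J\,(9k\tau)^k\le\frac{2n\mu}J\,e^{-k}.$$

Finally, $1/J\le w\le Akh$, $\ell\le Ak$ and $h\le T^{-\gamma}$. So the distance is at most

$$A\varepsilon^{1/\gamma}\,k^{1+1/(2\gamma)}\,r\,e^{-k}\le A\varepsilon^{1/\gamma},$$

because $r\le e^\Lambda\le e^{k/2}$. This proves (15), and the lower bound under (L$_p$).

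*Step 5: discrete records.* By (18) and the decomposition in Lemma 6.1, a process satisfying (L$_p$) with constant $v_0$ has $\mathbb E(|M(1)|^p\mid\mathcal F_0)\le A(v_0^{p/2}+v_0)$. For small $v_0$, its increments satisfy (D$_p$). So the lower bound $h_{n,T}^{2s}/A$ also holds under (D$_p$).

It remains to obtain $T^{-2s}$, by the usual moment argument for binomial mixtures. Let $a=v^{1/p}$. If $C\in[0,a]$, let $Y_t$ take the values $0$ and $a$, with mean $C$. Otherwise let $Y_t=C$. The law of the data depends on the restriction of $f$ to $[0,a]$ only through its moments of orders $0,\dots,T$.

Divide $[0,a]$ into $T+2$ equal intervals, and place in each a rescaled copy of a fixed smooth bump. Some nonzero linear combination $g$ of these bumps is orthogonal to all polynomials of degree at most $T$. Normalise it by $\|g\|=\varepsilon T^{-s}$. Since the supports are disjoint and $s\ge1/2$,

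$$|g|_s\le AT^s\|g\|=A\varepsilon,\qquad\sup|g|\le AT^{1/2}\|g\|\le A\varepsilon.$$

For small $\varepsilon$, the densities $\bar f\pm g$ belong to $\mathcal W^s(S)$ and give the same law to the data. The minimax risk is therefore at least $\varepsilon^2T^{-2s}$. $\square$

## 7. Appendix

**Stochastic exponentials** (Protter (2004), Chapters II and III). The stochastic exponential $\mathcal E(U)$ of a local martingale $U$ is a local martingale. For real or complex semimartingales null at $0$, Yor's formula states that

$$\mathcal E(U)\,\mathcal E(U')=\mathcal E(U+U'+[U,U']).\tag{17}$$

**A moment inequality.** Let $1<p\le2$, and let $U$ be a martingale null at $0$, either in discrete time or purely discontinuous. The Burkholder-Davis-Gundy inequality and the subadditivity of $x\mapsto x^{p/2}$ give

$$\mathbb E|U_t|^p\le A_p\,\mathbb E\sum_{u\le t}|\Delta U_u|^p.\tag{18}$$

**Poisson tails.** If $\Pi$ is a Poisson variable with mean $m$, then for $x>0$,

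$$\mathbb P(\Pi\ge m+x)\le\exp\Bigl(-\frac{x^2}{2(m+x)}\Bigr).\tag{19}$$

**Assouad's lemma** (Tsybakov (2009), Section 2.7.2). Let $f_{\boldsymbol\omega}$, $\boldsymbol\omega\in\{-1,1\}^J$, be functions whose restriction to the $l$-th of $J$ disjoint intervals depends only on $\omega_l$. Suppose that the two possible restrictions are at $\mathbb L^2$-distance at least $d$. If the laws of the data for neighbouring sign vectors are within total variation distance $1/2$, then every estimator satisfies $\max_{\boldsymbol\omega}\mathbb E\|\hat f-f_{\boldsymbol\omega}\|^2\ge Jd^2/16$.

## References

1. Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* **68**, 333-382.
2. Comte, F. and Genon-Catalot, V. (2013). Nonparametric density estimation for mixed Poisson processes. Preprint hal-00848158v1.
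3. Comte, F. and Genon-Catalot, V. (2015). Adaptive Laguerre density estimation for mixed Poisson models. *Electron. J. Stat.* **9**, 1113-1149.
4. Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* **36**, 665-685.
5. Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695-2725.
6. Doléans-Dade, C. (1970). Quelques applications de la formule de changement de variables pour les semimartingales. *Z. Wahrsch. Verw. Gebiete* **16**, 181-194.
7. Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257-1272.
8. Fathallah, H. (2026). Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567.
9. Hengartner, N. W. (1997). Adaptive demixing in Poisson mixture models. *Ann. Statist.* **25**, 917-928.
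10. Jochmans, K. and Weidner, M. (2024). Inference on a distribution from noisy draws. *Econometric Theory* **40**, 60-97.
11. Karandikar, R. L. (1995). On pathwise stochastic integration. *Stochastic Process. Appl.* **57**, 11-18.
12. Kunisky, D. (2021). Hypothesis testing with low-degree polynomials in the Morris class of exponential families. *Proceedings of the 34th Conference on Learning Theory*.
13. Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.
14. Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* **65**, 139-165.
15. McIntyre, J. and Stefanski, L. A. (2011). Density estimation with replicate heteroscedastic measurements. *Ann. Inst. Statist. Math.* **63**, 81-99.
16. Meyer, P.-A. (1976). Un cours sur les intégrales stochastiques. *Séminaire de Probabilités X*, Lecture Notes in Math. 511. Springer, Berlin.
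17. Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* **171**, 295-341.
18. Okui, R. and Yanagi, T. (2020). Kernel estimation for panel data with heterogeneous dynamics. *Econom. J.* **23**, 156-175.
19. Protter, P. (2004). *Stochastic integration and differential equations*. Second edition. Springer, Berlin.
20. Segall, A. and Kailath, T. (1976). Orthogonal functionals of independent-increment processes. *IEEE Trans. Inform. Theory* **22**, 287-298.
21. Steckley, S. G., Henderson, S. G., Ruppert, D., Yang, R., Apley, D. W. and Staum, J. (2016). Estimating the density of a conditional expectation. *Electron. J. Stat.* **10**, 736-760.
22. Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer, New York.
23. Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proceedings of the 36th International Conference on Machine Learning*.
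24. Zhang, C.-H. (1995). On estimating mixing densities in discrete exponential family models. *Ann. Statist.* **23**, 929-945.
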